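\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eigenproblem}[thm]{Eigenproblem}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Lv}{\mathcal{L}_v}
\newcommand{\RG}{\mathcal{R}_\epsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Spectral volatility estimation in scalar diffusions:\\
A short proof of the high-frequency rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chorowski proved that a locally averaged spectral estimator of the volatility
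of a reflected diffusion attains the optimal rate $\Delta^{1/3}$ under
high-frequency sampling. A short proof of this theorem is given. Perron's
theorem is applied directly to the empirical eigenproblem, so that neither a
spectral gap nor perturbation bounds for eigenvectors are needed. The
probabilistic estimates follow from It\^o's formula and time reversal. The
argument yields the rate in $L^2$ on the whole state space, where the original
gives it in $L^1$ away from the boundary. The low-frequency rate is treated in
an independent section.
\end{abstract}

\noindent\textbf{MSC2010 subject classification:} Primary 62M05; Secondary
62G20, 62M15, 60J60.

\section{Introduction}

Suppose that a scalar diffusion is recorded on a regular grid,
\[
X_0,X_\Delta,\dots,X_{N\Delta},\qquad T=N\Delta,
\]
and that its volatility function is to be recovered. If $T$ is fixed and
$\Delta\to0$, local averages of squared increments solve the problem
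(Florens-Zmirou \cite{FZ}, Hoffmann \cite{Ho}). If $\Delta$ is fixed, these
averages are inconsistent. One then estimates an eigenpair of the transition
operator and reads the volatility off the eigenvalue equation (Hansen,
Scheinkman and Touzi \cite{HST}, Gobet, Hoffmann and Rei\ss{} \cite{GHR}).

Chorowski \cite{Ch} found a version of the spectral estimator that is optimal
in both regimes. The main theorem of that paper is the high-frequency bound
\cite[Theorem 8]{Ch}. Its proof reaches the empirical eigenfunction through two
auxiliary eigenproblems and a perturbation theory for forms with H\"older
coefficients. We show that this detour can be avoided. With high probability,
on paths that explore the whole state space, the empirical eigenproblem is
itself the eigenproblem of a matrix with positive entries. The estimate that
proves positivity also controls the ratios of neighbouring slopes of the
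eigenfunction, and these ratios are all that is needed.

The rest of this section defines the estimator and states the rates.
Section~\ref{sec:disc} relates the argument to earlier work. The main theorem
is proved in Section~\ref{sec:HF}, with two routine lemmas deferred to
Appendix~\ref{sec:app}. Section~\ref{sec:LF} deals with low-frequency data.

\subsection{Construction of the estimator}

The model and the estimator are those of \cite{Ch}. We use the norm
$\|f\|_{H^1}=\|f\|_{L^2}+\|f'\|_{L^2}$ on $[0,1]$, which dominates
$\|f\|_\infty$.

\begin{assumption}\label{ass:theta}
Constants $0<d<D$ are fixed. The pair $(\sigma,b)$ lies in the class $\Theta$
of all $\sigma\in H^1$ and measurable $b$ with $\|b\|_\infty<D$,
$\|\sigma^2\|_{H^1}<D$ and $\sigma^2\ge d$.
\end{assumption}

The process $X$ lives in $[0,1]$ and is reflected at both ends:
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dK_t .
\]
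Here $W$ is a Brownian motion. The process $K$ is continuous and of finite
variation, increases only when $X=0$ and decreases only when $X=1$.

\begin{assumption}\label{ass:stat}
$X_0$ is independent of $W$ and has the invariant law $\mu$.
\end{assumption}

We write $\P=\P_{\sigma,b}$ for the law of $X$ and $\E=\E_{\sigma,b}$ for the
expectation. Put $h=1/J$ for an integer $J\ge2$, and cut $[0,1]$ into the cells
$I_j=[(j-1)h,jh)$, $j=1,\dots,J$, the last of which is taken closed. Let
$\psi_j(x)=\int_0^x\I_{I_j}(y)\,dy$. The span $V_J$ of $1,\psi_1,\dots,\psi_J$
is the space of linear splines on this grid. With
$\delta_nf=f(X_{(n+1)\Delta})-f(X_{n\Delta})$, define the empirical measure and
two bilinear forms by
\begin{gather*}
\int f\,d\hat\mu_N=\frac1{2N}\sum_{n=0}^{N-1}\big(f(X_{n\Delta})+f(X_{(n+1)\Delta})\big),\\
\hat g(u,w)=\int uw\,d\hat\mu_N,\qquad
\hat l(u,w)=\frac1{2T}\sum_{n=0}^{N-1}\delta_nu\,\delta_nw .
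\end{gather*}

\begin{eigenproblem}\label{eig}
Determine $\hat\gamma\in\R$ and $\hat u\in V_J\setminus\{0\}$ with
$\hat l(\hat u,w)=\hat\gamma\,\hat g(\hat u,w)$ for every $w\in V_J$.
\end{eigenproblem}

If $\hat g$ is positive definite on $V_J$, there are eigenvalues
$0=\hat\gamma_0\le\hat\gamma_1\le\dots\le\hat\gamma_J$ with
$\hat g$-orthogonal eigenfunctions $\hat u_0=1,\hat u_1,\dots,\hat u_J$.

\begin{defn}\label{def:est}
Let $\hat u_{1,j}$ be the slope of $\hat u_1$ on $I_j$. Set
$\hat\zeta_1=\Delta^{-1}\log(1-\Delta\hat\gamma_1)$ if $\Delta\hat\gamma_1<1$
and $\hat\zeta_1=0$ otherwise. The spectral estimator $\hat\sigma_S^2$ takes on
$I_j$ the value
\[
\hat\sigma^2_{S,j}=\frac{-2\hat\zeta_1\,\hat g(\hat u_1,\psi_j)}{\hat u_{1,j}\,\hat\mu_N(I_j)} .
\]
Where this expression is undefined, we set it to zero.
\end{defn}

We write $x\lesssim y$ for $x\le Cy$, and $x\sim y$ if $y\lesssim x$ holds as
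well. Constants never depend on $N$ or on $(\sigma,b)\in\Theta$.

\subsection{High-frequency convergence rate}

Let $L_T$ be the semimartingale local time of $X$ at time $T$. The occupation
density $\mu_T=L_T/(T\sigma^2)$ satisfies
$T^{-1}\int_0^Tf(X_s)\,ds=\int_0^1f\mu_T\,dx$. Since the data carry no
information about regions that the path avoids, the error is measured on the
event
\[
\Lv=\Big\{\inf_{x\in[0,1]}\mu_T(x)\ge v\Big\}.
\]

\begin{thm}\label{thm:HF}
Let Assumptions \ref{ass:theta} and \ref{ass:stat} hold, let $T,v>0$ be fixed
and let $J\sim\Delta^{-1/3}$. For each $\epsilon\in(0,1)$ there are a constant
$C_\epsilon$ and, for all small enough $\Delta$, an event $\RG$ such that for
every $(\sigma,b)\in\Theta$ we have $\P_{\sigma,b}(\RG)>1-\epsilon$ and
\[
\|\hat\sigma_S^2-\sigma^2\|_{L^2([0,1])}\le C_\epsilon\Delta^{1/3}
\quad\text{almost surely on }\RG\cap\Lv .
\]
In particular, for every interval $U\subseteq[0,1]$,
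\[
\sup_{(\sigma,b)\in\Theta}\E_{\sigma,b}\Big[\I_{\RG\cap\Lv}\,
\|\hat\sigma_S^2-\sigma^2\|_{L^1(U)}\Big]\le C_\epsilon\Delta^{1/3}.
\]
\end{thm}

For compact $U\subset(0,1)$, the last inequality is \cite[Theorem 8]{Ch}. For
the minimax optimality of the rate, see \cite[Proposition 2]{Ho}.

\subsection{Low-frequency convergence rate}

For completeness we also derive the rate for fixed $\Delta$. It plays no part
in the proof of Theorem~\ref{thm:HF}.

\begin{thm}\label{thm:LF}
Let Assumptions \ref{ass:theta} and \ref{ass:stat} hold, let $\Delta>0$ and a
compact interval $U\subset(0,1)$ be fixed and let $J\sim N^{1/5}$. Then
\[
\sup_{(\sigma,b)\in\Theta}\E_{\sigma,b}\Big[\big\|(\hat\sigma_S^2\vee0)\wedge D-\sigma^2\big\|^2_{L^2(U)}\Big]^{1/2}\lesssim N^{-1/5}.
\]
Moreover, $\hat\sigma_S^2>0$ on $U$ with probability tending to one, uniformly
on $\Theta$.
\end{thm}

In \cite[Theorem 9]{Ch} the threshold is written $\hat\sigma_S^2\wedge D$. Its
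purpose is to bound the loss on exceptional events. There the sign of
$\hat\sigma_S^2$ is not controlled, so we truncate at zero as well and make no
claim about moments of the negative part.

\section{Discussion}\label{sec:disc}

\subsection{Connection to the original proof}

In terms of slopes, Eigenproblem~\ref{eig} reads $Au=2h\hat\gamma Mu$, where
$M$ has positive entries and $A$ is tridiagonal. Since $A$ has positive entries
next to the diagonal, its inverse has entries of both signs. In \cite{Ch}, $A$
is replaced by a diagonal matrix built from the Florens-Zmirou estimator, and
Perron--Frobenius theory is applied to the modified problem. The way back to
$\hat u_1$ requires a uniform spectral gap, a posteriori error bounds and a
bootstrap from the preliminary rate $\Delta^{1/6}$
\cite[Sections 3.3--3.5 and Appendix B]{Ch}.

Our observation is that $A^{-1}$ does preserve the positivity of vectors whose
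neighbouring entries are comparable, and that the columns of $M$ are such
vectors. Hence $A^{-1}M$ is positive, and all the steps just listed can be
dropped. The crossing estimates of \cite[Section 3.6]{Ch} are replaced by
Proposition~\ref{prop:entries}, which needs neither transition density bounds
nor the modulus of continuity of the path.

Several ideas are taken over from \cite{Ch}: the splitting \eqref{eq:split},
the use of Perron's theorem together with a comparison of neighbouring rows of
$M$, and the use of time reversal. The positivity of $M$ goes back to
\cite[Lemma 6.1]{GHR}.

\subsection{Connection to other work}

Treating a discrete covariation by a forward and a backward It\^o formula is
the method of F\"ollmer, Protter and Shiryayev \cite{FPS}. The first bound in
Lemma~\ref{lem:quad} is a trapezoidal variant of a case of
\cite[Theorem 2.2]{AC}, where indicators are also handled by smoothing. We
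prove it by cancelling the drift under time reversal, as in the decomposition
of Lyons and Zheng \cite{LZ}. Appendix~\ref{sec:app} consists of textbook
arguments, cf.\ \cite[Chapter VI]{RY}. Section~\ref{sec:LF} is a condensed form
of the strategy of \cite{GHR} and of Chorowski and Trabs \cite{CT}.

\subsection{Extensions and limitations}

It is remarked in \cite[Section 2.4]{Ch} that bounds on the ratios
$\hat u_{1,j\pm1}/\hat u_{1,j}$ would extend the high-frequency result to the
boundary, but that the perturbation method does not provide them. Inequality
\eqref{eq:ratio} below is such a bound. Like the original proof, ours uses
stationarity, and it does not cover joint asymptotics in $\Delta$ and $T$.

\section{High-frequency analysis}\label{sec:HF}

In this section $T$ is fixed and $\Delta\sim h^3$. We write
$\delta_nX=X_{(n+1)\Delta}-X_{n\Delta}$. Sums over $n$ run from $0$ to $N-1$.
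For a vector $r$, $\|r\|_{l^2}$ is the Euclidean norm and
$\nabla r=(r_{j+1}-r_j)_{j<J}$.

\subsection{Preliminaries}

We use the following classical facts about the model (see \cite{GHR} or
\cite[Section 2]{CT}). The process $X$ is Markov, and its invariant density is
\begin{equation}\label{eq:mu}
\mu(x)=\mathrm{const}\cdot\sigma^{-2}(x)\exp\Big(\int_0^x2b\sigma^{-2}\,dy\Big)\sim1 .
\end{equation}
Its transition semigroup is self-adjoint on $L^2(\mu)$. Thus
$(X_{T-t})_{t\le T}$ and $(X_t)_{t\le T}$ have the same law.

Let $\E_x$ denote expectation for the process started at $x$, and let $|K|$ be
the total variation of $K$. The next two lemmas are proved in
Appendix~\ref{sec:app}.

\begin{lem}\label{lem:mom}
For $p\in\{2,4,6,8\}$, $x\in[0,1]$ and $t>0$,
\[
\E_x|X_t-x|^p+\E_x\int_0^t|X_s-x|^{p-1}\,d|K|_s\lesssim t^{p/2}.
\]
\end{lem}

\begin{lem}\label{lem:loc}
We have $\E(L_T(x)-L_T(y))^2\lesssim|x-y|$ for $x,y\in(0,1)$, and
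$\E\|\mu_T\|_\infty^2\lesssim1$, where $\|\cdot\|_\infty$ is the essential
supremum.
\end{lem}

The empirical measure is the trapezoidal rule for the occupation measure. Its
error
\[
Q(f)=\int f\,d\hat\mu_N-\int_0^1f\mu_T\,dx
\]
obeys the following bounds, proved in Section~\ref{sec:tech}.

\begin{lem}\label{lem:quad}
For $f\in H^1$ we have $\E Q(f)^2\lesssim\Delta^2\|f'\|_{L^2}^2$. For every
interval $I\subseteq[0,1]$ we have $\E Q(\I_I)^2\lesssim h^4$.
\end{lem}

\subsection{Outline of the proof}

For $j,k=1,\dots,J$ set
\[
A_{jk}=2J\,\hat l(\psi_j,\psi_k),\qquad r_j=\sum_kA_{jk},\qquad
\kappa=\max_{j<J}A_{j,j+1},\qquad m_j=J\hat\mu_N(I_j).
\]
The matrix $A$ is symmetric and positive semi-definite. Its entries are
nonnegative, because the $\psi_j$ are nondecreasing. If $|\delta_nX|<h$ for all
$n$, then $A$ is tridiagonal, so that for $w\in\R^J$
\begin{equation}\label{eq:split}
(Aw)_j=r_jw_j+\sum_{i:|i-j|=1}A_{ji}(w_i-w_j).
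\end{equation}
Write $u_j=\hat u_{1,j}$. The eigenvalue equation gives
$2J\hat\gamma_1\hat g(\hat u_1,\psi_j)=(Au)_j$. If $\hat\gamma_1u_j\ne0$,
Definition~\ref{def:est} therefore becomes
\begin{equation}\label{eq:repr}
\hat\sigma_{S,j}^2=\frac{-\hat\zeta_1}{\hat\gamma_1}\cdot\frac1{m_j}
\Big(r_j+\sum_{i:|i-j|=1}A_{ji}\Big(\frac{u_i}{u_j}-1\Big)\Big).
\end{equation}

The first half of the proof is deterministic and shows that \eqref{eq:repr} is
close to $r_j/m_j$. Let $\mathcal I$ be the family of the $3J$ intervals
obtained by cutting each cell into equal thirds.

\begin{prop}\label{prop:det}
For every $C_0\ge1$ there are $c,C>0$ with the following property. Suppose that
$\max_n|\delta_nX|<h$, that $\kappa\vee\Delta\le c$, and that
\begin{equation}\label{eq:hyp}
J\hat\mu_N(I)\in[C_0^{-1},C_0]\ \text{ for all }I\in\mathcal I,\qquad
r_j\in[C_0^{-1},C_0]\ \text{ for all }j .
\end{equation}
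Then $\hat\gamma_1$ is simple, $\hat u_1$ is strictly monotone, and
\[
\big\|(\hat\sigma_{S,j}^2-r_j/m_j)_j\big\|_{l^2}\le
C\Big(\kappa\big(1+\|\nabla r\|_{l^2}\big)+\sqrt J\,(\kappa^2+\Delta)\Big).
\]
\end{prop}

The second half compares $m$ and $r$ with their continuous-time versions
\[
\bar m_j=J\int_{I_j}\mu_T\,dx,\qquad
\bar r_j=J\int_{I_j}\sigma^2\mu_T\,dx=\frac JT\int_{I_j}L_T\,dx .
\]
The quotient $\bar r_j/\bar m_j$ is a weighted mean of $\sigma^2$ over $I_j$.
Lemma~\ref{lem:quad} takes care of $m$, and the next result takes care of $A$.

\begin{prop}\label{prop:entries}
We have $\E\|r-\bar r\|_{l^2}\lesssim\sqrt h$ and $\E\kappa\lesssim\sqrt h$.
\end{prop}

The two propositions are proved in Sections \ref{sec:eig} and \ref{sec:tech},
respectively.

\subsection{Properties of the eigenpair $(\hat\gamma_1,\hat u_1)$}\label{sec:eig}

\begin{proof}[Proof of Proposition \ref{prop:det}]
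All constants in this proof depend on $C_0$ only. Let $\phi_j=J\psi_j$, which
rises from $0$ to $1$ across $I_j$. Let $M$ be the covariance matrix of
$\phi_1,\dots,\phi_J$ under $\hat\mu_N$, that is,
\[
M_{jk}=\iint_{x<y}\big(\phi_j(y)-\phi_j(x)\big)\big(\phi_k(y)-\phi_k(x)\big)\,\hat\mu_N(dx)\,\hat\mu_N(dy).
\]
Put $j^*=j\wedge(J+1-j)$. Call $F\in\R^J$ \emph{regular} if
\begin{equation}\label{eq:reg}
F_j>0\quad\text{and}\quad|F_i-F_j|\le C_1F_j/j^*\qquad\text{whenever }|i-j|=1 .
\end{equation}
Linear combinations of regular vectors with positive coefficients are regular.

\emph{Step 1. For a suitable constant $C_1$, the columns of $M$ are regular.}
The integrand defining $M_{jk}$ is nonnegative. If $j\le k$, it is at least
$1/9$ for $x<(j-\frac23)h$ and $y\ge(k-\frac13)h$. By \eqref{eq:hyp} and
symmetry,
\begin{equation}\label{eq:Mlow}
M_{jk}\gtrsim h^2\,(j\wedge k)\,\big(J+1-(j\vee k)\big).
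\end{equation}
Let $|i-j|=1$ and $q_k=\int\phi_k\,d\hat\mu_N$. Since
$|\phi_i-\phi_j|\le\I_{I_i\cup I_j}$,
\[
|M_{ik}-M_{jk}|=\Big|\int(\phi_i-\phi_j)(\phi_k-q_k)\,d\hat\mu_N\Big|
\lesssim h\sup_{I_i\cup I_j}|\phi_k-q_k| .
\]
There are three cases.
\begin{itemize}
\item If $k\ge j+2$, the supremum equals $q_k\lesssim h(J+1-k)$.
\item If $k\le j-2$, it equals $1-q_k\lesssim hk$.
\item If $|k-j|\le1$, it is at most $1$, while
$M_{jk}\gtrsim h^2j(J+1-j)\ge hj^*/2$.
\end{itemize}
In each case \eqref{eq:Mlow} yields $|M_{ik}-M_{jk}|\lesssim M_{jk}/j^*$.

\emph{Step 2. $A$ is invertible, and for regular $F$ the vector $w=A^{-1}F$
satisfies}
\begin{equation}\label{eq:inv}
\Big|\frac{r_jw_j}{F_j}-1\Big|\le C_2\kappa\le\frac12\qquad\text{for all }j .
\end{equation}
Fix a regular $F$ and define the norm $\|w\|_F=\max_j|r_jw_j|/F_j$ on $\R^J$.
Neighbouring entries satisfy $F_i\le(1+C_1)F_j$. By \eqref{eq:split} and
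\eqref{eq:hyp}, there is thus a constant $C_2$ with
\[
|(Aw)_j-r_jw_j|\le\tfrac12C_2\kappa\,\|w\|_F\,F_j\qquad\text{for all }w\in\R^J .
\]
Choose $c\le1/(2C_2)$. If $Aw=0$, we get $\|w\|_F\le\frac14\|w\|_F$, hence
$w=0$. If $Aw=F$, we get $\|w\|_F\le1+\frac14\|w\|_F$, hence $\|w\|_F\le2$, and
the same inequality gives \eqref{eq:inv}.

\emph{Step 3. Perron's theorem.}
By \eqref{eq:hyp} every cell contains three distinct observations, so $\hat g$
is positive definite on $V_J$. A spline that is $\hat g$-orthogonal to the
constants is determined by its vector of slopes $u$. For such splines
Eigenproblem~\ref{eig} reads
\[
Au=2h\hat\gamma\,Mu .
\]
As $A$ is positive definite, $\hat\gamma_1>0$, and the eigenvalues of $A^{-1}M$
are $(2h\hat\gamma_i)^{-1}$, $i=1,\dots,J$. By Steps 1 and 2, all entries of
$A^{-1}M$ are positive. Perron's theorem \cite[Section 8.2]{HJ} states that the
spectral radius of such a matrix is a simple eigenvalue and has an eigenvector
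with positive entries. Hence $\hat\gamma_1$ is simple, and the slopes $u_j$ of
$\hat u_1$ can be taken positive.

It follows that $F=Au=2h\hat\gamma_1Mu$ is regular. By \eqref{eq:inv},
$u_i/u_j=(F_i/F_j)(r_j/r_i)(1+O(\kappa))$, and therefore
\begin{equation}\label{eq:ratio}
\Big|\frac{u_i}{u_j}-1\Big|\lesssim\frac1{j^*}+|r_i-r_j|+\kappa\lesssim1
\qquad\text{for }|i-j|=1 .
\end{equation}

\emph{Step 4. Conclusion.}
The Rayleigh quotient of the vector $(1,\dots,1)$ and \eqref{eq:Mlow} give
\[
\hat\gamma_1\le\frac{\sum_jr_j}{2h\sum_{j,k}M_{jk}}\lesssim\frac{J}{hJ^2}=1 .
\]
After decreasing $c$ we have $\Delta\hat\gamma_1\le1/2$, so
$-\hat\zeta_1/\hat\gamma_1=1+O(\Delta)$. Inserting this and \eqref{eq:ratio}
into \eqref{eq:repr}, we obtain
\[
\Big|\hat\sigma^2_{S,j}-\frac{r_j}{m_j}\Big|\lesssim
\Delta+\kappa\Big(\frac1{j^*}+\sum_{i:|i-j|=1}|r_i-r_j|+\kappa\Big).
\]
The claim follows because $\sum_j(j^*)^{-2}\le\pi^2/3$.
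\end{proof}

\subsection{Proof of Theorem \ref{thm:HF}}

Let $e=J\big(\sum_{I\in\mathcal I}Q(\I_I)^2\big)^{1/2}$ and
\[
Z=\|\mu_T\|_\infty+\|\nabla\bar r\|_{l^2}+h^{-1/2}\big(e+\kappa+\|r-\bar r\|_{l^2}\big).
\]
Lemma~\ref{lem:quad} gives $\E e^2\lesssim J^3h^4=h$. Since
$T(\bar r_{j+1}-\bar r_j)$ is the mean of $L_T(x+h)-L_T(x)$ over $x\in I_j$,
Lemma~\ref{lem:loc} gives $\E\|\nabla\bar r\|_{l^2}^2\lesssim Jh=1$. With
Lemma~\ref{lem:loc} and Proposition~\ref{prop:entries} for the remaining terms,
$\E Z\le C_3$ for a constant $C_3$. By Lemma~\ref{lem:mom},
\[
\P\big(\max_n|\delta_nX|\ge h\big)\lesssim N\Delta^4h^{-8}\sim h .
\]
For small $\Delta$, Markov's inequality now shows that
\[
\RG=\{Z\le2C_3/\epsilon\}\cap\{\max_n|\delta_nX|<h\}
\]
has probability greater than $1-\epsilon$. This event does not depend on
$(\sigma,b)$, since occupation density and local time are functionals of the
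path.

From here on we work on $\RG\cap\Lv$ and let constants depend on $\epsilon$ and
$v$. Then $\mu_T\sim1$, so $\bar m_j\sim1$, $\bar r_j\sim1$ and
$J\int_I\mu_T\,dx\sim1$ for $I\in\mathcal I$. Moreover,
\[
e+\kappa+\|r-\bar r\|_{l^2}+\|m-\bar m\|_{l^2}\lesssim\sqrt h,\qquad\|\nabla r\|_{l^2}\lesssim1 .
\]
Thus Proposition~\ref{prop:det} applies for small $\Delta$, and
\[
\big\|(\hat\sigma^2_{S,j}-\bar r_j/\bar m_j)_j\big\|_{l^2}\lesssim
\sqrt h+\sqrt J\,(h+\Delta)+\|r-\bar r\|_{l^2}+\|m-\bar m\|_{l^2}\lesssim\sqrt h .
\]
As $\bar r_j/\bar m_j$ is a weighted mean of $\sigma^2$ over $I_j$, the
Cauchy--Schwarz inequality gives
$|\bar r_j/\bar m_j-\sigma^2(x)|^2\le h\|(\sigma^2)'\|^2_{L^2(I_j)}$ for
$x\in I_j$. Altogether,
\[
\|\hat\sigma_S^2-\sigma^2\|^2_{L^2([0,1])}\le
2h\sum_j\Big(\hat\sigma^2_{S,j}-\frac{\bar r_j}{\bar m_j}\Big)^2+2h^2D^2
\lesssim h^2\sim\Delta^{2/3}.
\]
The $L^1$ bound follows, because
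$\|\cdot\|_{L^1(U)}\le\|\cdot\|_{L^2([0,1])}$.\qed

\subsection{Technical results}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Approximating $f'$ in $L^2$ by smooth functions with compact support in
$(0,1)$ approximates $f$ uniformly. We may therefore assume that $f\in C^2$ and
$f'(0)=f'(1)=0$. Let $\omega(s)=s-(n+\frac12)\Delta$ for
$n\Delta<s<(n+1)\Delta$. Integration by parts on each sampling interval and
It\^o's formula give
\[
TQ(f)=\int_0^T\omega(s)\,df(X_s)=\int_0^T\omega(s)(\sigma f')(X_s)\,dW_s+B,
\]
where $B=\int_0^T\omega(s)(\frac12\sigma^2f''+bf')(X_s)\,ds$. Reversing the
path leaves $Q(f)$ unchanged. It turns $B$ into $-B$, because
$\omega(T-s)=-\omega(s)$. Hence $\E[Q(f)B]=0$, and by the It\^o isometry
\[
T^2\E Q(f)^2\le\E(TQ(f)-B)^2\le\Delta^2T\int_0^1(\sigma f')^2\mu\,dx\lesssim\Delta^2\|f'\|_{L^2}^2 .
\]

For an interval $I$ take
$f_+=(1-h^{-2}\operatorname{dist}(\cdot,I))\vee0$ and
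$f_-=(h^{-2}\operatorname{dist}(\cdot,\R\setminus I))\wedge1$. Then
$f_-\le\I_I\le f_+$, $\int(f_+-f_-)\,dx\le4h^2$ and
$\|f_\pm'\|_{L^2}^2\le2h^{-2}$. Consequently,
\[
|Q(\I_I)|\le|Q(f_+)|+|Q(f_-)|+4h^2\|\mu_T\|_\infty .
\]
By the first part and Lemma~\ref{lem:loc}, the second moment is
$\lesssim\Delta^2h^{-2}+h^4\sim h^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entries}]
The $\psi_j$ are nondecreasing and $\sum_j\psi_j(x)=x$. Therefore
\begin{equation}\label{eq:l1}
\sum_j|\psi_j(y)-\psi_j(x)|=|y-x| .
\end{equation}
Both steps below use the function $\chi(y)=1\wedge(\Delta/y^2)$, for which
$\int_\R\chi=4\sqrt\Delta$ and $\int_\R(\chi')^2\le2\Delta^{-1/2}$.

\emph{Step 1. Row sums.} Let $\Psi_j$ be a primitive of $\psi_j$, and set
\[
Y_j=\sum_n\big(\delta_n\Psi_j-\psi_j(X_{n\Delta})\,\delta_nX\big)-\frac12\int_0^T(\I_{I_j}\sigma^2)(X_s)\,ds .
\]
Let $\widetilde Y_j$ be the same functional of the reversed path. Its summands
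are $-\delta_n\Psi_j+\psi_j(X_{(n+1)\Delta})\,\delta_nX$, so
\[
Y_j+\widetilde Y_j=\sum_n\delta_n\psi_j\,\delta_nX-\int_0^T(\I_{I_j}\sigma^2)(X_s)\,ds=Th\,(r_j-\bar r_j).
\]
The vectors $Y$ and $\widetilde Y$ have the same law. Since
$\sqrt\Delta/h\sim\sqrt h$, it suffices to show that
$\E\|Y\|_{l^2}\lesssim\sqrt\Delta$.

Put $\underline s=\Delta\lfloor s/\Delta\rfloor$. The It\^o--Tanaka formula and
the occupation formula give
\[
Y_j=\int_0^T\big(\psi_j(X_s)-\psi_j(X_{\underline s})\big)\,dX_s .
\]
By \eqref{eq:l1}, the vector of integrands has Euclidean norm at most
$|X_s-X_{\underline s}|$. Hence
\[
\E\|Y\|_{l^2}\lesssim\Big(\E\int_0^T|X_s-X_{\underline s}|^2ds\Big)^{1/2}+\E\int_0^T|X_s-X_{\underline s}|\,d|K|_s ,
\]
where the first term accounts for both the martingale and the drift. It is
$\lesssim\sqrt\Delta$ by Lemma~\ref{lem:mom}. On the support of $d|K|$ we have
$|X_s-x|\ge x\wedge(1-x)$. The cases $p=2$ and $p=4$ of Lemma~\ref{lem:mom}
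thus give
\[
\E_x\int_0^\Delta|X_s-x|\,d|K|_s\lesssim\Delta\,\chi\big(x\wedge(1-x)\big).
\]
Integrating against $\mu$ and summing over the $N$ sampling intervals, we find
that the second term is $\lesssim N\Delta^{3/2}\sim\sqrt\Delta$.

\emph{Step 2. Off-diagonal entries.} We have
$Th\,A_{j,j+1}=\sum_n\eta_{n,j}$ with
$\eta_{n,j}=\delta_n\psi_j\,\delta_n\psi_{j+1}\ge0$. By \eqref{eq:l1},
$\sum_j\eta_{n,j}\le(\delta_nX)^2$. Split
\[
\sum_n\eta_{n,j}=G_j+H_j,\qquad G_j=\sum_n\E[\eta_{n,j}\mid X_{n\Delta}].
\]
By the Markov property $H_j$ is a sum of martingale differences, so
\[
\sum_j\E H_j^2\le\sum_n\E\sum_j\eta_{n,j}^2\le\sum_n\E(\delta_nX)^4\lesssim\Delta .
\]
Next, $\eta_{n,j}$ vanishes unless the $n$th increment crosses the knot $jh$,
which forces $|\delta_nX|\ge|X_{n\Delta}-jh|$. With $\chi_j=\chi(\cdot-jh)$,
the cases $p=2$ and $p=4$ of Lemma~\ref{lem:mom} give
$\E[\eta_{n,j}\mid X_{n\Delta}]\lesssim\Delta\chi_j(X_{n\Delta})$. Therefore
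\[
0\le G_j\lesssim\int\chi_j\,d\hat\mu_N\le4\sqrt\Delta\,\|\mu_T\|_\infty+|Q(\chi_j)| .
\]
Lemmas \ref{lem:loc} and \ref{lem:quad} now yield
\[
h^2\E\kappa^2\lesssim\Delta\,\E\|\mu_T\|_\infty^2+\sum_j\E Q(\chi_j)^2+\sum_j\E H_j^2
\lesssim\Delta+J\Delta^{3/2}\lesssim h^3 .\qedhere
\]
\end{proof}

\section{Low-frequency analysis}\label{sec:LF}

Now $\Delta$ is fixed and $N\sim h^{-5}$. We write $g(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and the norm of $L^2(\mu)$, and keep the
notation $\phi_j=J\psi_j$, $m_j=J\hat\mu_N(I_j)$.

\subsection{Spectral properties of the generator}

Let $S=\frac12\sigma^2\mu$. By \eqref{eq:mu}, $S\sim1$, the derivative
$S'=b\mu$ is bounded, and $\|\mu\|_{H^1}\lesssim1$. The generator of $X$ is the
Sturm--Liouville operator $f\mapsto(Sf')'/\mu$ with Neumann boundary
conditions. It has simple eigenvalues $-\lambda_i$, where
$0=\lambda_0<\lambda_1<\dots$, and its $i$th eigenfunction has exactly $i$
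zeros. The Pr\"ufer angle, defined by
\[
\theta_\lambda'=S^{-1}\sin^2\theta_\lambda+\lambda\mu\cos^2\theta_\lambda,\qquad\theta_\lambda(0)=0,
\]
satisfies $\theta_{\lambda_i}(1)=i\pi$; see \cite[Chapter 4]{Ze}. Let $u$ be
the eigenfunction for $\lambda_1$ with $\|u\|=1$ and $u(1)>0$. Integrating the
eigenvalue equation gives the identification formula of \cite{HST}:
\begin{equation}\label{eq:ident}
\sigma^2\mu u'=2\lambda_1F,\qquad F(x)=\int_x^1u\mu\,dy .
\end{equation}

\begin{lem}\label{lem:spec}
Uniformly on $\Theta$, we have $\lambda_1\sim1$ and
$\lambda_2-\lambda_1\gtrsim1$, the functions $u,u',u''$ are bounded, and
$u'(x)\gtrsim x\wedge(1-x)$.
\end{lem}

\begin{proof}
The min-max principle and comparison with the Neumann Laplacian give
$\lambda_1\sim\lambda_2\sim1$. By Gronwall's inequality,
$\pi=\theta_{\lambda_2}(1)-\theta_{\lambda_1}(1)\lesssim\lambda_2-\lambda_1$.
Since $|F|\le1$, \eqref{eq:ident} bounds $u'$, hence $u$, and hence
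$u''=-(\lambda_1\mu u+S'u')/S$. The function $u$ has mean zero and a single
sign change, so $F>0$ on $(0,1)$ and $u$ is increasing. Thus $F$ is a concave
function of $\int_0^x\mu\,dy$ that vanishes at both ends. Its maximum is
$\frac12\int|u|\mu\,dx\ge(2\|u\|_\infty)^{-1}$. Therefore
$F(x)\gtrsim x\wedge(1-x)$.
\end{proof}

\subsection{Estimation error of the bilinear forms}

Let $P_\Delta$ be the transition operator. The expectations of $\hat g$ and
$\hat l$ are $g$ and $l(f,f_1)=\Delta^{-1}g(f-P_\Delta f,f_1)$. The form $l$ is
bounded on $L^2(\mu)$ and has the eigenvalues
$\gamma_i=(1-e^{-\Delta\lambda_i})/\Delta$.

For $\xi_n=\xi(X_{n\Delta},X_{(n+1)\Delta})$ and $k\ge1$, the Markov property
gives
$|\operatorname{Cov}(\xi_0,\xi_k)|\le e^{-(k-1)\Delta\lambda_1}\E\xi_0^2$.
Hence $\Var(N^{-1}\sum_n\xi_n)\lesssim N^{-1}\E\xi_0^2$. In particular,
\begin{equation}\label{eq:var}
\Var\hat g(f,f_1)+\Var\hat l(f,f_1)\lesssim N^{-1}\|f\|_\infty^2\|f_1\|^2,\qquad\Var m_j\lesssim J/N .
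\end{equation}
Splines $f\in V_J$ satisfy $\|f\|_\infty\lesssim h^{-1/2}\|f\|$ and
$\|f'\|\lesssim h^{-1}\|f\|$. The spline $w$ that interpolates $u$ at the knots
satisfies $\|w-u\|_\infty\lesssim h^2$ and $\|w'-u'\|_\infty\lesssim h$.

On $(V_J,\|\cdot\|)$, let $\tau$ be the sum of the operator norms of $\hat g-g$
and $\hat l-l$, and let $\rho$ be the norm of the functional
$\hat l(w,\cdot)-\gamma_1\hat g(w,\cdot)$. The expectation of this functional
is $(l-\gamma_1g)(w-u,\cdot)$, whose norm is $\lesssim h^2$. Finally, let
$\beta=\max_j|m_j-\E m_j|$. Summing \eqref{eq:var} over an orthonormal basis of
$V_J$, respectively over the cells, we get
\begin{equation}\label{eq:errors}
\E\tau^2\lesssim J^3/N\sim h^2,\qquad\E\rho^2\lesssim h^4+J/N\sim h^4,\qquad\E\beta^2\lesssim J^2/N\sim h^3 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:LF}}

Let $\mathcal T=\{\tau+\rho+\beta\le c\}$ for a small constant $c$. The loss is
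bounded and $\P(\mathcal T^c)\lesssim h^2$, so we may assume that $N$ is large
and work on $\mathcal T$.

There $\hat g(f,f)\sim\|f\|^2$ on $V_J$, and the min-max principle gives
$\hat\gamma_2\ge(\gamma_2-\tau)/(1+\tau)$. Together with $\hat\gamma_0=0$ and
Lemma~\ref{lem:spec}, this shows $|\hat\gamma_i-\gamma_1|\gtrsim1$ for all
$i\ne1$. Expand $w=\sum_i\alpha_i\hat u_i$ in $\hat g$-orthonormal
eigenfunctions. Then
\[
\sum_i\alpha_i^2(\hat\gamma_i-\gamma_1)^2\lesssim\rho^2 .
\]
Hence $\hat u=\alpha_1\hat u_1$ satisfies $\|\hat u-w\|\lesssim\rho$. It
follows that $|\alpha_1|\sim1$ and $|\hat\gamma_1-\gamma_1|\lesssim\rho$. Since
$1-\Delta\gamma_1\gtrsim1$, also $|\hat\zeta_1+\lambda_1|\lesssim\rho$.

Rescaling the eigenfunction does not change the estimator. Thus
$\hat\sigma_S^2=\hat p/\hat q$ and, by \eqref{eq:ident}, $\sigma^2=p/q$, where
on $I_j$
\[
\hat p=-2\hat\zeta_1\hat g(\hat u,\phi_j),\qquad\hat q=\hat u'm_j,\qquad p=2\lambda_1F,\qquad q=u'\mu .
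\]
On $I_j$ we have $|g(u,\phi_j)-F|\lesssim h$, and $\E m_j$ is the mean of $\mu$
over $I_j$. As $m_j\lesssim1$ and $\|\mu\|_{H^1}\lesssim1$, we obtain
\[
\|\hat p-p\|_\infty\lesssim\tau+\rho+h,\qquad
\|\hat q-q\|\lesssim\rho/h+\beta+h,\qquad
\|\hat q-q\|_\infty\lesssim\rho/h^{3/2}+\beta+\sqrt h .
\]
By Lemma~\ref{lem:spec}, $q\gtrsim1$ on $U$. Consequently,
\[
\big|(\hat\sigma_S^2\vee0)\wedge D-\sigma^2\big|\lesssim|\hat p-p|+|\hat q-q|\qquad\text{on }U .
\]
Indeed, where $\hat q\ge q/2$ this follows from
$\hat p/\hat q-\sigma^2=(\hat p-p-\sigma^2(\hat q-q))/\hat q$. Elsewhere the
left side is at most $D$ and the right side is $\gtrsim1$. The risk bound now
follows from \eqref{eq:errors}. The two supremum norms above tend to zero in
probability, and $p,q\gtrsim1$ on $U$, which gives the last assertion.\qed

\appendix

\section{Properties of the reflected diffusion}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
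Reflection pushes towards $x$, so for even $p$ we have
$(X_s-x)^{p-1}dK_s=-|X_s-x|^{p-1}d|K|_s$. It\^o's formula and $|X_s-x|\le1$
give
\[
\E_x|X_t-x|^p+p\,\E_x\int_0^t|X_s-x|^{p-1}d|K|_s\le p^2D\int_0^t\E_x|X_s-x|^{p-2}\,ds .
\]
The claim follows by induction over even $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $0<x<y<1$ and $\Gamma=\int_0^T\I_{(x,y]}(X_s)\,ds\le T$. By Tanaka's
formula,
\[
\tfrac12|L_T(x)-L_T(y)|\le(y-x)+\Big|\int_0^T\I_{(x,y]}(X_s)\big(b(X_s)\,ds+\sigma(X_s)\,dW_s\big)\Big| .
\]
The Burkholder--Davis--Gundy inequality yields, for $p=2,4$,
\begin{equation}\label{eq:bdg}
\E|L_T(x)-L_T(y)|^p\lesssim(y-x)^p+\E\Gamma^{p/2}.
\end{equation}
By stationarity $\E\Gamma\lesssim y-x$, which proves the first claim.

Since $\int_0^1L_T\,dx\le DT$, the first claim implies $\E L_T(z)^2\lesssim1$
for all $z\in(0,1)$. From $\Gamma\le d^{-1}\int_x^yL_T\,dz$ we get
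$\E\Gamma^2\lesssim(y-x)^2$, and \eqref{eq:bdg} gives
$\E|L_T(x)-L_T(y)|^4\lesssim(y-x)^2$. By Kolmogorov's criterion
\cite[Chapter I, Theorem 2.1]{RY}, this bound implies that the oscillation of
$L_T$ on $(0,1)$ has a uniformly bounded fourth moment. Finally,
$dT\|\mu_T\|_\infty\le\|L_T\|_\infty$, which is at most $DT$ plus this
oscillation.
\end{proof}

\end{document}
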